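# Dynamic Least-Squares Regression in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic least-squares regression (LSR), the rows of a regression problem in $d$ variables arrive one at a time, and a $(1+\epsilon)$-approximate solution must be available after each arrival. Previous data structures run in input-sparsity time plus an additive term of at least $d^3$. It was an open question whether this term can be lowered to the matrix multiplication time $d^\omega$. We show that it can. For every constant $\gamma>0$, we obtain total update time $\tilde O(\mathrm{nnz}(A)+d^{\omega+\gamma}+d^{2+\gamma}/\epsilon)$. Against an adaptive adversary we obtain $\tilde O(\mathrm{nnz}(A)+d^{5/2+\gamma}/\epsilon)$. Both algorithms move the solution inside random subspaces, whose dimension is proportional to the growth of the optimal value that they must absorb.

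## 1 Introduction

Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, least-squares regression asks for a vector $x$ with
$$\|Ax-b\|_2\le(1+\epsilon)\min_{x'}\|Ax'-b\|_2 .$$
Sketching and preconditioning solve this problem in about $\mathrm{nnz}(A)+d^\omega$ time (Clarkson & Woodruff, 2017). Here $\omega\le 9/4$ is the exponent of matrix multiplication (OpenAI, 2026).

**Dynamic least-squares.** Suppose that $T$ rows arrive online. Recursive least squares (Kalman, 1960) keeps the exact solution in $O(d^2)$ time per row. The paper *Dynamic Least-Squares Regression* (Anonymous; henceforth DLSR) keeps an approximate solution in total time $\tilde O(\epsilon^{-2}\mathrm{nnz}(A)+\epsilon^{-6}d^3)$. It discards most rows by online sampling and performs an exact update for each remaining row. At least $d$ rows remain, so better sampling alone cannot remove the cubic term. DLSR leaves the following question open.

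*Can a solution be maintained online in the time needed to compute it once?*

### 1.1 Overview of results

Our main theorem gives a positive answer. Throughout, $\gamma>0$ is an arbitrarily small constant.

**Theorem 1.1** (Main result, informal version of Theorem 3.1). *Dynamic LSR can be solved in total time $\tilde O(\mathrm{nnz}(A)+d^{\omega+\gamma}+d^{2+\gamma}/\epsilon)$ against an oblivious adversary.*

The accuracy does not multiply the term $d^{\omega+\gamma}$. The bound therefore matches the static one, up to $d^\gamma$ and logarithms, for all $\epsilon\ge d^{2-\omega}$.

**Theorem 1.2** (Informal version of Theorem 4.1). *Dynamic LSR can be solved in total time $\tilde O(\mathrm{nnz}(A)+d^{5/2+\gamma}/\epsilon)$ against an adaptive adversary.*

| Source | Total time, up to logarithms |
|---|---|
| DLSR | $\epsilon^{-2}\mathrm{nnz}(A)+\epsilon^{-6}d^3$ |
| Jiang et al. (2023), adaptive | $\mathrm{nnz}(A)+\epsilon^{-4}d^5$ |
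| Known tools combined (Section 1.2), adaptive | $\mathrm{nnz}(A)+\epsilon^{-1}d^3$ |
| **Theorem 1.2**, adaptive | $\mathrm{nnz}(A)+\epsilon^{-1}d^{5/2+\gamma}$ |
| **Theorem 1.1**, oblivious | $\mathrm{nnz}(A)+d^{\omega+\gamma}+\epsilon^{-1}d^{2+\gamma}$ |

The bounds count exact real arithmetic operations. In Theorem 1.1, the power of the logarithm in the additive terms grows as $\gamma$ decreases.

### 1.2 Related work

**Online row sampling.** Cohen et al. (2020) introduced sampling by online leverage scores. DLSR estimates these scores with the random projections of Spielman & Srivastava (2011). Jiang et al. (2023) extend that approach to adaptive streams. Goranci et al. (2026) prove that $\tilde O(d/\theta^2)$ rows give a $\theta$-spectral approximation even for adaptive streams.

Accuracy $\theta=\sqrt\epsilon$ suffices for regression (see Epperly, 2025, Theorem C.2). These results, with a quadratic-time update per kept row, give $\tilde O(\mathrm{nnz}(A)+d^3/\epsilon)$. We have not seen this combination stated, but we regard it as the bound to beat. The conditional lower bounds of DLSR and Jiang et al. concern deletions or very high accuracy, and do not conflict with our results.

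**Filtering and sketching.** Our basic update has the form of the ensemble Kalman filter (Evensen, 1994). Our sampler rests on the classical law of Schur complements of Wishart matrices (Muirhead, 1982). We also use block-diagonal Gaussian sketches (Srinivasa et al., 2020), and sketched Hessians with exact gradients (Pilanci & Wainwright, 2016).

**Dynamic and robust algorithms.** Multilevel batching is standard in dynamic matrix inversion (van den Brand et al., 2019), and so are nested iterations in Laplacian solvers (Spielman & Teng, 2004). Section 4 uses erasure-robust frames (Fickus & Mixon, 2012), fresh subsamples of a fixed sketch (Cherapanamjeri & Nelson, 2020), and the schedule of relaxed multiplication (van der Hoeven, 2002).

## 2 Problem formulation

**Definition 2.1** (Dynamic LSR). *The algorithm first receives $M_0=[A_0,b_0]\in\mathbb R^{(d+1)\times(d+1)}$. At time $t\in[T]$, a row $m_t=(a_t,\beta_t)$ is appended, giving $M_t=[A_t,b_t]$. The algorithm's output array must then hold a vector $x$ with $\|A_tx-b_t\|_2\le(1+\epsilon)\min_{x'}\|A_tx'-b_t\|_2$.*

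An *oblivious* adversary fixes the rows in advance. An *adaptive* adversary sees all earlier outputs. We write
$$F_t=M_t^\top M_t,\qquad H_t=A_t^\top A_t,\qquad f_t(x)=\|A_tx-b_t\|_2^2 .$$
The minimizer of $f_t$ is $x_t^*$, and its value is $\mathrm{opt}_t$.

**Assumption 2.2.** *We have $F_0\succ0$ and $F_T\preceq\kappa F_0$ for a known $\kappa\ge2$.*

It follows that $0<\mathrm{opt}_0\le\mathrm{opt}_T\le\kappa\,\mathrm{opt}_0$. DLSR assumes row norms at most $D$ and $\sigma_{\min}(M_0)\ge\sigma$, which allows $\kappa=(T+d+1)D^2/\sigma^2$.

**Remark 2.3** (Conventions). Arithmetic, comparisons, square roots and Gaussian or Bernoulli draws have unit cost. Every row contributes at least one to $\mathrm{nnz}(A_T)$.

Put $N=T+d+1$ and $L=\ln(2N\kappa/\epsilon)$. The notation $\tilde O$ hides powers of $L$. These powers and all constants may depend on $\gamma$. "With high probability" (w.h.p.) means with failure probability $e^{-cL}$, for as large a constant $c$ as we wish.

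By rescaling $\epsilon$, it suffices to achieve $f_t(x)\le(1+O(\epsilon))\mathrm{opt}_t$ for $\epsilon\le1/4$.

## 3 Dynamic $\epsilon$-LSR data structure

**Theorem 3.1.** *Fix $\gamma>0$. Under Assumption 2.2, there is a randomized algorithm that, with probability at least $0.9$, solves dynamic LSR at all times against an oblivious adversary, using space $\tilde O(d^2/\epsilon)$ and total time*
$$O(\mathrm{nnz}(A_T)\log N)+\tilde O\big(d^{\omega+\gamma}+d^{2+\gamma}/\epsilon\big).$$

**Notations.** Let $\|x\|_H^2=x^\top Hx$. We write $X\approx_\theta Y$ for $(1-\theta)Y\preceq X\preceq(1+\theta)Y$. The online leverage score is $\tau_t=m_t^\top F_{t-1}^{-1}m_t$. For a subspace $U$, define the seminorm
$$\|e\|_{H,U}=\max\{\langle z,e\rangle: z\in U,\ \|z\|_{H^{-1}}\le1\}\le\|e\|_H .$$
For $s\le t$, let $[B,c]$ consist of the rows that arrive in $(s,t]$, and define the *local problem*
$$g_{s,t}(x;y)=\|x-y\|_{H_s}^2+\|Bx-c\|_2^2 .$$
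Its minimizer over $x$ is $\mu_{s,t}(y)$, and its minimum is $q_{s,t}(y)$.

In proofs, $\omega$ denotes a constant that exceeds the true exponent by at most $\gamma/2$. Products, inverses and Cholesky factors of $n\times n$ matrices then cost $O(n^\omega)$.

### 3.1 Technique overview

Suppose that the optimal value grows by $\rho$ over a stretch of the stream. If the solution may move only in a random subspace of dimension $w$, the stretch can still be absorbed at cost about $(d/w)\rho$, provided that $w$ exceeds its number of rows. Growth of $\epsilon\,\mathrm{opt}/k^j$ therefore needs only about $d/k^j$ directions. There are about $k^j/\epsilon$ such stretches, so each scale $j$ should cost about $d^2/\epsilon$.

We keep one solution per scale and compute it from the solution at the preceding scale. Three points need care.

1. The error of a low-dimensional update is much larger than the budget of the next scale. We show that it is nearly invisible to the rows that arrive next.
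2. The directions must have covariance close to $H_t^{-1}$. We generate exact Gaussian samples in $\tilde O(d^{\omega-1})$ amortized time and update them implicitly.
3. The stream must be compressed to $\tilde O(d)$ rows in a way that preserves *increments* of the optimal value. We sketch consecutive chunks of rows separately.

**Implementation.** We first sample the stream with spectral accuracy $\sqrt\epsilon$ (Lemmas 3.4 and 3.5). From then on, "the stream" means the sampled stream. Thus $T=\tilde O(d/\epsilon)$, and $\kappa$ has at most doubled. On this stream we compute estimates $\hat\tau_t$ of $\tau_t$ and $\nu_t$ of $\mathrm{opt}_t$ (Lemma 3.4).

The stream is cut into *chunks*. A chunk closes at the first row that takes its sum of $\hat\tau_t$ above $1$. It is then replaced by a *block*, which consists of:

- the closing row, unchanged;
- $\ell=\Theta(L)$ combinations of its other rows, with independent $\mathcal N(0,1/\ell)$ coefficients.

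Let chunk $i$ close at time $\pi(i)$, with $\pi(0)=0$. The initial rows and the blocks form a second stream, indexed by blocks. We write $K_i,\tilde g,\tilde\mu,\tilde q$ for its versions of $H_t,g,\mu,q$. Set
$$n=\lceil18(d+1)L\rceil,\quad J=\lceil4/\gamma\rceil,\quad k=\lceil n^{1/J}\rceil+1,\quad h_j=k^{J-j},\quad \theta_0=\frac1{20\sqrt k}.$$
Then $n<h_0=O(n)$ and $h_J=1$.

Level $j\in\{0,\dots,J\}$ stores a block index $s_j$ and a vector $y_j$. There are two subroutines. STEP approximately solves a local problem of the block stream (Lemma 3.7). ANCHOR returns an accurate solution of the whole problem (Lemma 3.8). The constant $C_1\ge1$ is fixed in Lemma 3.9.

**Algorithm 1** PREPROCESS

1. Set $x\leftarrow x_0^*$, and $(s_j,y_j)\leftarrow(0,x_0^*)$ for all $j$.
2. Set $\rho\leftarrow18\epsilon\nu_0$, $\eta\leftarrow C_1\epsilon\nu_0$ and $\Sigma\leftarrow0$.

**Algorithm 2** UPDATE$(a_t,\beta_t)$

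1. Update the estimates, the chunks and the structures behind the subroutines.
2. Set $\Sigma\leftarrow\Sigma+(\langle a_t,x\rangle-\beta_t)^2$.
3. If a chunk has just closed, call REFRESH$(J)$ and set $x\leftarrow y_J$.
4. Otherwise, if $\Sigma>12\eta$, set $x\leftarrow$ ANCHOR().
5. If line 3 or 4 assigned $x$, set $\Sigma\leftarrow0$ and $\eta\leftarrow C_1\epsilon\nu_t$.

**Algorithm 3** REFRESH$(j)$, called after block $i$, at time $t=\pi(i)$

1. If $j=0$, set $y_0\leftarrow$ ANCHOR(), $\rho\leftarrow18\epsilon\nu_t$ and $s_0\leftarrow i$, and return.
2. If $h_{j-1}\nmid i$, compute $(z,\hat q)\leftarrow$ STEP$(j-1,s_{j-1},y_{j-1})$.
3. If $h_{j-1}\mid i$ or $\hat q>\rho k^{-(j-1)}$, call REFRESH$(j-1)$ and set $z\leftarrow y_{j-1}$.
4. Set $(s_j,y_j)\leftarrow(i,z)$.

A call to STEP is *rejected* if line 3 discards its result, and *accepted* otherwise.

### 3.2 Correctness

The first two lemmas apply to any stream, including the block stream.

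**Lemma 3.2** (Closed-form formulas). *Let $s\le u\le t$, $r=c-By$ and $S=I+BH_s^{-1}B^\top$.*

*(a) We have $\mu_{s,t}(y)=y+H_t^{-1}B^\top r$, $q_{s,t}(y)=r^\top S^{-1}r$, and*
$$g_{s,t}(x;y)=q_{s,t}(y)+\|x-\mu_{s,t}(y)\|_{H_t}^2 .$$
*If $H_t\preceq\alpha H_s$, then $\|r\|_2^2\le\alpha\,q_{s,t}(y)$.*

*(b) We have $g_{s,t}(x;x_s^*)=f_t(x)-\mathrm{opt}_s$. Hence $\mu_{s,t}(x_s^*)=x_t^*$ and $q_{s,t}(x_s^*)=\mathrm{opt}_t-\mathrm{opt}_s$.*

*(c) We have $q_{s,t}(y)=q_{s,u}(y)+q_{u,t}(\mu_{s,u}(y))$. For every $y'$,*
$$g_{s,t}(x;y)\le2g_{s,u}(y';y)+2g_{u,t}(x;y').$$

*(d) If $U$ contains the rows of $B$, then*
$$\|\mu_{s,t}(y+e)-\mu_{s,t}(y)\|_{H_t}\le\|e\|_{H_s},\qquad \Big|\sqrt{q_{s,t}(y+e)}-\sqrt{q_{s,t}(y)}\Big|\le\|e\|_{H_s,U}.$$

*Proof.* For (a), complete the square and use Woodbury's identity. The condition $H_t\preceq\alpha H_s$ gives $S\preceq\alpha I$. Part (b) follows from $f_s(x)=\mathrm{opt}_s+\|x-x_s^*\|_{H_s}^2$.

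By (a), $g_{s,t}(x;y)=q_{s,u}(y)+g_{u,t}(x;\mu_{s,u}(y))$. Minimizing over $x$ gives the first claim of (c). The triangle inequality through $y'$ gives the second.

In (d), the minimizers differ by $H_t^{-1}H_se$, and $H_t\succeq H_s$. The square roots differ by at most $\|Be\|_{S^{-1}}=\max_\lambda\langle B^\top\lambda,e\rangle/\|\lambda\|_S$. Finally, $\|\lambda\|_S\ge\|B^\top\lambda\|_{H_s^{-1}}$. ∎

Call $W\succeq0$ a *$(\Lambda,\theta,U)$-proxy* for $H$ if
$$W\preceq\Lambda H^{-1}\quad\text{and}\quad|z^\top(W-H^{-1})z|\le\theta\,z^\top H^{-1}z\ \text{ for all }z\in U.$$
Here $\Lambda\ge1$ and $\theta\le1/2$. A proxy may have rank much smaller than $d$.

**Lemma 3.3** (Updating with a proxy). *Let $0\preceq W\preceq\Lambda H_s^{-1}$, $r=c-By$ and $q=q_{s,t}(y)$. Define*
$$\lambda=(I+BWB^\top)^{-1}r,\qquad x=y+WB^\top\lambda,\qquad\hat q=r^\top\lambda .\tag{1}$$

*(a) We have $g_{s,t}(x;y)\le\Lambda\hat q$.*

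*Suppose also that $W$ is a $(\Lambda,\theta,U)$-proxy for $H_s$, where $U$ contains the rows of $B$.*

*(b) We have $\frac23q\le\hat q\le2q$ and $\|x-\mu_{s,t}(y)\|_{H_t,U}\le2\theta\sqrt q$.*

*(c) The matrix $W'=W-WB^\top(I+BWB^\top)^{-1}BW$ is a $(\Lambda,\theta,U)$-proxy for $H_t$. Moreover, $x=y+W'B^\top r$ and $\hat q=r^\top(c-Bx)$.*

*Proof.* Put $z=B^\top\lambda$. Then $c-Bx=\lambda$ and $\hat q=\|\lambda\|_2^2+z^\top Wz$. Since $\|Wz\|_{H_s}^2\le\Lambda z^\top Wz$, part (a) follows.

The first claim of (b) holds because $I+BWB^\top\approx_\theta S$. For the second, let $e=x-\mu_{s,t}(y)$. Then
$$H_te=H_sWz+B^\top(r-\lambda)-B^\top r=H_s(W-H_s^{-1})z .$$
Take $v\in U$ with $\|v\|_{H_t^{-1}}\le1$. The vector $v'=H_sH_t^{-1}v=v-B^\top BH_t^{-1}v$ also lies in $U$, and $\|v'\|_{H_s^{-1}}\le1$. The proxy condition bounds the symmetric bilinear form $W-H_s^{-1}$ on $U$, so
$$\langle v,e\rangle=v'^\top(W-H_s^{-1})z\le\theta\|z\|_{H_s^{-1}}\le\theta\sqrt{2\hat q}\le2\theta\sqrt q .$$

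For (c), use the identity
$$v^\top W'v=\min_\xi\big(\|v-B^\top\xi\|_W^2+\|\xi\|_2^2\big).$$
With $H_s^{-1}$ in place of $W$, the minimum is $v^\top H_t^{-1}v$. Compare the two objectives, noting that $v-B^\top\xi\in U$ when $v\in U$. This proves both proxy conditions. Finally, $W'B^\top=WB^\top(I+BWB^\top)^{-1}$. ∎

The next five lemmas specify the components. They are proved in Appendix B.

**Lemma 3.4** (Online row sampling). *Let $\theta\in(0,1/2]$ and $\delta\ge e^{-O(L)}$. There is an online algorithm with the following guarantees, which hold with probability $1-\delta$ even if the adversary sees the kept rows.*

- *It keeps the initial rows and $\tilde O(d/\theta^2)$ rescaled later rows. Their Gram matrix satisfies $\hat F_t\approx_\theta F_t$ for all $t$. We call these rows a $\theta$-sparsifier.*
- *It reports $\hat\tau_t\in[\tau_t,9\tau_t]$ and nondecreasing $\nu_t\in[\mathrm{opt}_t/9,\mathrm{opt}_t]$.*
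- *It uses time $O(\mathrm{nnz}(A_T)\log(N/\delta))+\tilde O(d^\omega/\theta^2)$ and working space $\tilde O(d^2)$.*

*On a fixed stream, the estimates from a successful run with accuracy $1/2$ yield a $\theta$-sparsifier, with probability $1-\delta$, in additional time $O(T)+\tilde O(d^2/\theta^2)$.*

**Lemma 3.5** (Sketch-and-solve; known). *Let $\hat f$ be the objective of a $\theta$-sparsifier at time $t$. If $\hat f(x)\le(1+\zeta)\min\hat f$, then $f_t(x)\le(1+8\theta^2+6\zeta)\mathrm{opt}_t$.*

**Lemma 3.6** (Blocks preserve increments). *At most $n$ chunks close. If $i$ chunks have closed by time $t$, then $H_t\preceq3H_{\pi(i)}$. W.h.p., for all $s\le i$ and all $x$,*
$$K_i\approx_{1/2}H_{\pi(i)},\qquad\tilde g_{s,i}(x;x^*_{\pi(s)})\approx_{1/2}f_{\pi(i)}(x)-\mathrm{opt}_{\pi(s)} .$$

For the current block index $i$, let $i_j=h_j\lfloor i/h_j\rfloor$. Let $U_j$ be the span of the feature vectors in blocks $(i_j,i_j+h_j]$. This space involves future blocks and appears only in the analysis.

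**Lemma 3.7** (STEP). *With total maintenance time $\tilde O(k^2d^\omega)$ and space $\tilde O(d^2)$, the following operations are w.h.p. available after every block $i$.*

*(a) For all $j<J$, $s\in[i_j,i]$ and $y\in\mathbb R^d$, STEP$(j,s,y)$ takes time $\tilde O(kh_jd)$. With $q=\tilde q_{s,i}(y)$, its result $(z,\hat q)$ satisfies*
$$q/3\le\hat q\le3q,\qquad\tilde g_{s,i}(z;y)\le O(k^j)\,q,\qquad\|z-\tilde\mu_{s,i}(y)\|_{K_i,U_j}\le3\theta_0\sqrt q .$$

*(b) A symmetric matrix $Z$ with $K_i^{-1}\preceq Z\preceq2K_i^{-1}$ can be applied to a vector in time $\tilde O(d^2)$.*

**Lemma 3.8** (ANCHOR). *W.h.p., the following holds for every sequence of $Q\le T$ calls. A call at time $t$ returns $y$ with $\|y-x_t^*\|_{H_t}^2\le\epsilon\nu_t$. The calls use total time $\tilde O((Q+1/\epsilon)d^2)$ and space $\tilde O(d^2/\epsilon)$.*

Condition on the events in these lemmas. The rest of the analysis is deterministic.

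**Lemma 3.9** (Correctness of Algorithms 1–3). *For a sufficiently large constant $C_1$, every vector assigned to $x$ at time $t$ satisfies $f_t(x)\le\mathrm{opt}_t+C_1\epsilon\nu_t$. At all times, $f_t(x)\le(1+13C_1\epsilon)\mathrm{opt}_t$.*

*Proof.* If $h_j\mid i$, the recursion reaches REFRESH$(j)$. So $s_j\ge i_j$, and all calls to STEP are legal. A refresh of level $j$ is followed by a refresh of every level of larger index. In particular, $\rho$ changes only when all levels do.

Consequently, each $y_{j+1}$ is either a copy of $y_j$ with $s_{j+1}=s_j$, or the result of an accepted step from $y_j$. In both cases,
$$\tilde g_{s_j,s_{j+1}}(y_{j+1};y_j)\le O(k^j)\cdot3\rho k^{-j}=O(\rho).$$
Applying Lemma 3.2(c) $J$ times gives $\tilde g_{s_0,i}(y_J;y_0)=O(2^J\rho)=O(\rho)$.

We also have $\|y_0-x^*_{\pi(s_0)}\|_{K_{s_0}}^2\le\rho$. Hence $\tilde g_{s_0,i}(y_J;x^*_{\pi(s_0)})=O(\rho)$, and Lemma 3.6 yields
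$$f_t(y_J)\le\mathrm{opt}_{\pi(s_0)}+O(\rho)\le\mathrm{opt}_t+C_1\epsilon\nu_t .$$
This defines $C_1$, which depends only on $J$. Vectors returned by ANCHOR satisfy the same bound. While $x$ is unchanged, its cost grows by $\Sigma\le12\eta$, and the optimal value does not decrease. ∎

### 3.3 Time analysis

**Lemma 3.10** (Number of anchors). *ANCHOR is called $O(L/\epsilon)$ times.*

*Proof.* Suppose that level $0$ is refreshed at block $s$ and next at block $i$. Since $i<h_0$, the second refresh was caused by a rejected step. By Lemmas 3.2(d), 3.6 and 3.8,
$$6\epsilon\nu_{\pi(s)}=\rho/3<\tilde q_{s,i}(y_0)\le3(\mathrm{opt}_{\pi(i)}-\mathrm{opt}_{\pi(s)})+3\epsilon\nu_{\pi(s)} .$$
So the optimal value has grown by a factor of at least $1+\epsilon/9$.

Now suppose that line 4 of UPDATE calls ANCHOR at time $t$, and that $x$ was last assigned at time $s$. No chunk closed in $(s,t]$, so $H_t\preceq3H_s$. Lemmas 3.2 and 3.9 give
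$$4\eta<\Sigma/3\le q_{s,t}(x)\le2(\mathrm{opt}_t-\mathrm{opt}_s)+2\eta .$$
Again the optimal value has grown by a factor of at least $1+\epsilon/9$.

The intervals of each kind are disjoint, and the total growth is at most $\kappa$. ∎

**Lemma 3.11** (Number of refreshes). *Level $j$ is refreshed $O((50k)^jL/\epsilon)$ times.*

*Proof.* Lemma 3.10 covers $j=0$. Fix $j<J$. Consider the period from one refresh of level $j$, at block $s$, up to but excluding the next. During this period, $y_j$, $U_j$ and $\rho_j=\rho k^{-j}$ are fixed. Let $s=u_0<u_1<\dots<u_p$ be the blocks in the period at which level $j+1$ is refreshed. It suffices to prove $p\le49k$.

The function $\psi(u)=\tilde q_{s,u}(y_j)$ is nondecreasing. At each $u_a$ with $a\ge1$, a step from $y_j$ was accepted. Hence $\psi(u_a)\le3\rho_j$.

At most $k$ of the $u_a$ are multiples of $h_{j+1}$. Consider any other $u_a$ with $a\ge1$, and let $y$ be the value of $y_{j+1}$ set at $u=u_{a-1}$. A step from $y$ was rejected at $u_a$, so
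$$\tilde q_{u,u_a}(y)>\rho_j/(3k).$$
By Lemma 3.7, or trivially if $u=s$,
$$\|y-\tilde\mu_{s,u}(y_j)\|_{K_u,U_j}\le3\theta_0\sqrt{3\rho_j}.$$
The feature vectors in $(u,u_a]$ lie in $U_j$. Parts (c) and (d) of Lemma 3.2 therefore give
$$\sqrt{\psi(u_a)-\psi(u)}\ge\Big(\frac1{\sqrt3}-\frac{3\sqrt3}{20}\Big)\sqrt{\rho_j/k}>\frac14\sqrt{\rho_j/k}.$$
Since $\psi(u_p)\le3\rho_j$, this happens at most $48k$ times. ∎

*Proof of Theorem 3.1.* Run Lemma 3.4 on the input with accuracy $1/2$ and $\delta=0.01$. Use its estimates to produce the $\sqrt\epsilon$-sparsifier. This costs $O(\mathrm{nnz}(A_T)\log N)+\tilde O(d^\omega+d^2/\epsilon)$.

The sampled stream is independent of the remaining random choices. Its estimates come from a second run with accuracy $1/2$. These estimates and the blocks cost $\tilde O(d^\omega+d^2/\epsilon)$. All required events hold together with probability at least $0.9$. Lemmas 3.5 and 3.9 then give correctness.

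ANCHOR costs $\tilde O(d^2/\epsilon)$ in total, by Lemmas 3.8 and 3.10. Each call to STEP$(j,\cdot,\cdot)$ belongs to a refresh of level $j+1$. For each $j$, these calls therefore cost
$$\tilde O\big(k^{j+1}\epsilon^{-1}\cdot kh_jd\big)=\tilde O(k^2d^2/\epsilon).$$
Maintenance costs $\tilde O(k^2d^\omega)$. Since $k^2=\tilde O(d^{\gamma/2})$, the time bound follows. Every component uses space $\tilde O(d^2/\epsilon)$. ∎

## 4 Adaptive adversaries

Lemma 3.7 needs the random directions to be independent of future rows. Against an adaptive adversary, we use each random subspace for only one output.

**Theorem 4.1.** *Fix $\gamma>0$. Under Assumption 2.2, there is a randomized algorithm that, with probability at least $0.9$, solves dynamic LSR at all times against an adaptive adversary, using space $\tilde O(d^{2+\gamma})$ and total time*
$$O(\mathrm{nnz}(A_T)\log N)+\tilde O(d^{5/2+\gamma}/\epsilon).$$

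*Proof.* Apply Lemma 3.4 directly with $\theta=\sqrt\epsilon$ and $\delta=0.01$. Its cost is within the claimed bound. Our outputs will depend only on the kept rows and on independent coins, so the lemma applies. By Lemma 3.5, it remains to handle an adaptive stream of length $T=\tilde O(d/\epsilon)$.

**A fixed frame.** Draw a standard Gaussian matrix $G\in\mathbb R^{d\times p}$ with columns $g_l$, where $p=\Theta(d+L)$ and $p\ge100d$. W.h.p.,
$$GG^\top\preceq4pI,\qquad\sum_{l\in E}g_lg_l^\top\succeq\frac p8I\quad\text{whenever }|E|\ge0.99p .\tag{2}$$
Indeed, there are at most $e^{0.06p}$ such sets. By Fact A.1 with $u=\sqrt p/2$, each inequality fails with probability at most $e^{-p/8}$. The adversary may know $G$.

**Phases.** A phase begins at time $s$ with $y=x_s^*$, the value $\mathrm{opt}_s$, a matrix $R$ with $RR^\top=H_s^{-1}$, and $V=RG$. Let $h\in[\sqrt d,2\sqrt d)$ be a power of two. Let $\alpha=\min\{1,ChL/p\}$ for a large constant $C$.

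For each $i\le h$, form $V_i$ by keeping every column of $V$ independently with probability $\alpha$ and scaling by $4/\sqrt{\alpha p}$. W.h.p. each $V_i$ has $\tilde O(h)$ columns. By (2),
$$W_i:=V_iV_i^\top\preceq\Lambda H_s^{-1},\qquad\Lambda=64/\alpha=\tilde O(\sqrt d).$$

At time $t=s+i$, evaluate (1) with $W=W_i$. If $i<h$ and $\hat q\le\epsilon\,\mathrm{opt}_s/\Lambda$, output $x$. Otherwise begin a new phase and output $x_t^*$. In the first case, Lemmas 3.2(b) and 3.3(a) give
$$f_t(x)\le\mathrm{opt}_s+\Lambda\hat q\le(1+\epsilon)\mathrm{opt}_t .$$

**Number of phases.** The coins that select $V_i$ influence no output before time $s+i$. They are therefore independent of the rows $B$ received by then.

Let $P$ be the orthogonal projection onto the row space of $BR$, which has dimension at most $h$. By (2), $\sum_l\|Pg_l\|_2^2\le4ph$. So at least $0.99p$ indices have $\|Pg_l\|_2^2\le400h$. Sum $Pg_lg_l^\top P$ over those of these indices that are kept. By (2), the expectation of this sum is at least $(\alpha p/8)P$. By Fact A.2(a), the sum is w.h.p. at least $(\alpha p/16)P$; for $\alpha=1$ this is certain.

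It follows that $BW_iB^\top\succeq BH_s^{-1}B^\top$, so $\hat q\le\mathrm{opt}_t-\mathrm{opt}_s$. Every completed phase thus has $h$ rows or multiplies the optimal value by at least $1+\epsilon/\Lambda$. The number of phases is
$$O(T/h+\Lambda L/\epsilon)=\tilde O(\sqrt d/\epsilon).$$

**Time within a phase.** Step $i$ needs the products of rows $1,\dots,i$ of the phase with $V_i$. Multiply row $i$ by $V_i$ directly, in time $\tilde O(hd)$.

The other products are batched. After row $u<h$, let $w$ be the largest power of two dividing $u$. Multiply rows $u-w+1,\dots,u$ by $[V_{u+1},\dots,V_{u+w}]$. A pair $a<i$ is covered at the midpoint of the smallest dyadic interval containing both, hence in time for step $i$.

One batch splits into $\tilde O((d/w^2)(h/w))$ products of a $w\times w^2$ matrix and a $w^2\times w^2$ matrix. Each costs $O(w^{4+\gamma})$ by Fact A.5. There are at most $h/w$ batches for each $w$, so all batches cost $\tilde O(d^{2+\gamma})$. Given $BV_i$, evaluating (1) costs $\tilde O(h^3+hd)$, which sums to $\tilde O(d^2)$ over the phase.

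**Changing phases.** We use the square-root update of Andrews (1968). Put $E=BR$, take a Cholesky factorization $\Gamma\Gamma^\top=I+EE^\top$, and let $X=\Gamma^{-\top}(\Gamma+I)^{-1}$. Then
$$X^{-1}+X^{-\top}-EE^\top=(\Gamma+I)(\Gamma+I)^\top .$$
Multiplying by $X$ on the left and $X^\top$ on the right gives $X+X^\top-XEE^\top X^\top=(I+EE^\top)^{-1}$. Hence the matrices
$$R'=R-RE^\top XE,\qquad V'=V-RE^\top XBV$$
satisfy $R'R'^\top=H_t^{-1}$ and $V'=R'G$. Each product here has one dimension at most $h$, so they cost $\tilde O(d^{2+\gamma})$. By maintaining $A_t^\top b_t$ and $\|b_t\|_2^2$, we obtain $x_t^*$ and $\mathrm{opt}_t$ in $O(d^2)$ more time.

Multiplying the cost of a phase by the number of phases gives the time bound. All stored matrices have $\tilde O(d^2)$ entries, and each product can be computed in $\tilde O(d^{2+\gamma})$ workspace. ∎

## 5 Conclusion

For oblivious streams and $\epsilon\ge d^{2-\omega}$, all intermediate solutions of a regression problem can be produced online in essentially the time needed for the final one. Adaptive streams also admit a subcubic additive term.

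We prove no lower bounds. It remains open whether the term $d^2/\epsilon$ is necessary, and whether the adaptive exponent $5/2$ can be lowered to $\omega$. A finite-precision analysis is also left open.

## References

- A. Amanov, M. van den Berg, J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
- A. Andrews. A square root formulation of the Kalman covariance equations. *AIAA Journal*, 1968.
- Anonymous. Dynamic least-squares regression. Manuscript under double-blind review.
- J. van den Brand, D. Nanongkai, T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
- Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. *NeurIPS*, 2020.
- K. Clarkson, D. Woodruff. Low-rank approximation and regression in input sparsity time. *JACM*, 2017.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. *Theory of Computing*, 2020.
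- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- E. Epperly. Make the most of what you have: resource-efficient randomized algorithms for matrix computations. arXiv:2512.15929, 2025.
- G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *J. Geophys. Res.*, 1994.
- M. Fickus, D. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.*, 2012.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- J. van der Hoeven. Relax, but don't be too lazy. *J. Symbolic Comput.*, 2002.
- S. Jiang, B. Peng, O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023. arXiv:2201.00228.
- R. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Engineering*, 1960.
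- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- M. Pilanci, M. Wainwright. Iterative Hessian sketch. *JMLR*, 2016.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- D. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. *STOC*, 2004.
- R. Srinivasa, M. Davenport, J. Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

## A Preliminary

**Fact A.1** (Davidson & Szarek, 2001). *An $a\times w$ standard Gaussian matrix has largest singular value at most $\sqrt w+\sqrt a+u$. If $a\le w$, its smallest singular value is at least $\sqrt w-\sqrt a-u$. Each bound fails with probability at most $e^{-u^2/2}$.*

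**Fact A.2** (Tropp, 2012). *Let $X_l$ be independent symmetric $a\times a$ matrices with sum $X$.*

*(a) If $0\preceq X_l\preceq RI$ and $\mathbb EX\succeq\lambda I$, then $\Pr[\lambda_{\min}(X)\le\lambda/2]\le ae^{-\lambda/(8R)}$.*

*(b) For $\xi>0$, $\Pr[\lambda_{\max}(X)\ge u]\le e^{-\xi u}\operatorname{tr}\exp\big(\sum_l\log\mathbb Ee^{\xi X_l}\big)$.*

**Fact A.3** (Goranci et al., 2026, Theorem 3.2, Remark 3.3 and Eq. (13)). *Keep the initial rows. Keep row $t$, scaled by $1/\sqrt{p_t}$, with a probability $p_t\ge\min\{1,\phi\tau_t\}$ that is fixed before its coin is tossed. Even for an adaptive stream, $\hat F_t\approx_\theta F_t$ for all $t$, except with probability $2(d+1)(N+1)e^{-3\theta^2\phi/8}$.*

**Fact A.4** (Richardson iteration). *Let $P\succ0$ and $cP^{-1}\preceq S\preceq P^{-1}$ with $c>0$. Then $Q=\sum_{a<r}(I-PS)^aP$ is symmetric, and $(1-(1-c)^r)S^{-1}\preceq Q\preceq S^{-1}$.*

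This follows by diagonalizing $P^{1/2}SP^{1/2}$.

**Fact A.5** (Uznański, 2026; Amanov et al., 2026). *A real matrix product with dimensions $a,a,\sqrt a$, in any order, takes $a^{2+o(1)}$ operations.*

## B Missing proofs from Section 3

### B.1 Gaussian samples under insertions

**Lemma B.1.** *Given a $d\times d$ matrix $K\succ0$, one can support insertions $K\leftarrow K+uu^\top$ and requests for a sample. Conditioned on all earlier operations and answers, each sample has law $\mathcal N(0,K^{-1})$. Any $Q$ adaptively chosen operations take time $\tilde O((Q+d)d^{\omega-1})$ and space $\tilde O(d^2)$.*

*Proof.* We first show that an insertion consumes only one stored sample. Let $V$ have $w$ independent $\mathcal N(0,K^{-1})$ columns, and let $B$ be a fixed matrix with $a<w$ rows. Draw a standard Gaussian $E\in\mathbb R^{a\times w}$ and form $C=BV+E$. From $C$ alone, compute an orthonormal basis $O\in\mathbb R^{w\times(w-a)}$ of $\ker C$.

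Gaussian conditioning gives
$$V=K^{-1}B^\top(I+BK^{-1}B^\top)^{-1}C+Z,$$
where $Z$ is independent of $C$ and has independent $\mathcal N(0,(K+B^\top B)^{-1})$ columns. So $VO=ZO$ has $w-a$ independent columns with this law.

To compute $O$, write $C=[C',C'']$ with $C'$ square. Almost surely $C'$ is invertible. Stack $-C'^{-1}C''$ on $I$, and orthonormalize by a Cholesky factorization. The whole transformation costs $O(dw^{\omega-1}+w^\omega)$.

Now define $n_0=1$ and $n_j=2n_{j-1}+2^{j-1}=(j+2)2^{j-1}$. We serve $2^j$ operations recursively from $n_j$ independent samples. For $j=0$, return the sample or record the insertion. For $j>0$:

1. Serve the first half using $n_{j-1}$ of the samples.
2. Transform the other $n_{j-1}+2^{j-1}$ samples, with $B$ consisting of the rows inserted in the first half.
3. Serve the second half using $n_{j-1}$ of the resulting samples.

The samples in step 2 were untouched during step 1, so they are independent of its operations and answers. By induction, the input of every recursive call has the required conditional law.

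At the top level take $2^j\in[d,2d)$. Before each run of $2^j$ operations, form and factor $K$ and draw $n_j$ samples, in time $\tilde O(d^\omega)$. Level $j$ costs $\tilde O(d\,2^{j(\omega-2)})\le\tilde O(d^{\omega-1})$ per operation. ∎

### B.2 Row sampling

*Proof of Lemma 3.4.* Run Lemma B.1 on $\hat F$. Initially, and after each kept row, draw $w=O(\log(N/\delta))$ samples $v_l$. Define $\mathcal E(z)=\frac3w\sum_l\langle v_l,z\rangle^2$. For a fixed $z$, Fact A.1 gives
$$\tfrac32z^\top\hat F^{-1}z\le\mathcal E(z)\le\tfrac92z^\top\hat F^{-1}z,\tag{3}$$
except with probability $\delta/(2N^2)$.

Set $\hat\tau_t=\mathcal E(m_t)$. Keep row $t$ with probability $p_t=\min\{1,\phi\hat\tau_t\}$, where $\phi=\Theta(\theta^{-2}\log(N/\delta))$. Let $\nu_t$ be the running maximum of $1/\mathcal E(e_{d+1})$.

Adaptivity is handled as in Jiang et al. (2023). Fix the adversary's coins. Until the next row is kept, the adversary learns nothing new. Its rows therefore form a prefix of a sequence that is determined before the samples are drawn. A union bound gives (3) for every evaluation, except with probability $\delta/2$.

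While $\hat F\approx_\theta F$, inequality (3) gives the claimed ranges for $\hat\tau_t$ and $\nu_t$, because $e_{d+1}^\top F_t^{-1}e_{d+1}=1/\mathrm{opt}_t$. Apply Fact A.3 to the process that raises $p_t$ to $\min\{1,\phi\tau_t\}$ whenever necessary. That process agrees with ours until the first failure. This proves the spectral guarantee.

Since $p_t\le9\phi\tau_t$, each kept row multiplies $\det\hat F$ by $1+\Omega(1/\phi)$. The total growth is at most $(2\kappa)^{d+1}$, so $O(\phi dL)$ rows are kept. Lemma B.1 now gives the running time.

For the last claim, sample with the given estimates and independent coins. Fact A.3 and the determinant argument apply unchanged. ∎

*Proof of Lemma 3.5.* Let $\hat x$ minimize $\hat f$. Put $z=(x_t^*,-1)$ and $e=(\hat x-x_t^*,0)$. The normal equations give $e^\top F_tz=0$ and $e^\top\hat F_t(z+e)=0$. Hence
$$\tfrac12\|e\|_{F_t}^2\le e^\top\hat F_te=e^\top(F_t-\hat F_t)z\le\theta\|e\|_{F_t}\sqrt{\mathrm{opt}_t}.$$
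Thus $\|\hat x-x_t^*\|_{H_t}^2\le4\theta^2\mathrm{opt}_t$. Also $\|x-\hat x\|_{H_t}^2\le2\zeta\min\hat f\le3\zeta\,\mathrm{opt}_t$. The triangle inequality completes the proof. ∎

### B.3 Blocks

*Proof of Lemma 3.6.* Each closed chunk contributes at least $1$ to
$$\sum_t\min\{1,\hat\tau_t\}\le18\sum_t\ln(1+\tau_t)=18\ln\frac{\det F_T}{\det F_0}\le n .$$
The scores in an open chunk sum to at most $1$, and $F_t\preceq(1+\tau_t)F_{t-1}$. This gives $H_t\preceq3H_{\pi(i)}$.

Condition on the chunk boundaries, and fix $s\le i$. Let $\Pi$ be the block-diagonal matrix that maps the rows up to time $\pi(i)$ to the block stream. Let $v$ have entry $0$ for the rows up to time $\pi(s)$, and entry $\beta_t-\langle a_t,x^*_{\pi(s)}\rangle$ for the later rows. For $w=A_{\pi(i)}(x-x^*_{\pi(s)})-v$, we have
$$\|w\|_2^2=f_{\pi(i)}(x)-\mathrm{opt}_{\pi(s)},\qquad\|\Pi w\|_2^2=\tilde g_{s,i}(x;x^*_{\pi(s)}).$$
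Let $Y$ be an orthonormal basis of the column space of $[A_{\pi(i)},v]$. Both remaining claims follow from $Y^\top\Pi^\top\Pi Y\approx_{1/2}I$, which we now prove.

We have $a_t^\top H_{\pi(i)}^{-1}a_t\le a_t^\top H_{t-1}^{-1}a_t\le\tau_t$, and $v$ adds at most one basis vector. So the rows of $Y$ in the sketched part of any chunk have total squared norm at most $2$. Consequently,
$$Y^\top\Pi^\top\Pi Y-I=\sum_lz_lz_l^\top-\sum_lC_l ,$$
where the $z_l\sim\mathcal N(0,C_l)$ are independent, $\operatorname{tr}C_l\le\alpha:=2/\ell$ and $\sum_lC_l\preceq I$.

Minkowski's inequality gives $\mathbb E\|z_l\|_2^{2p}\le(2p-1)!!\,\alpha^p$. Hölder's inequality then gives
$$\mathbb E(z_lz_l^\top)^p\preceq(2p-1)!!\,\alpha^{p-1}C_l\preceq2^pp!\,\alpha^{p-1}C_l .$$
Summing the exponential series, for $|\xi|\le1/(4\alpha)$,
$$\log\mathbb Ee^{\xi z_lz_l^\top}\preceq(\xi+8\alpha\xi^2)C_l .$$
Apply Fact A.2(b) to both signs with $\xi=1/(32\alpha)$, treating $-\sum_lC_l$ as a deterministic summand. The failure probability is at most $2(d+1)e^{-\ell/256}$. Take a union bound over $s$ and $i$. ∎

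### B.4 The subroutine STEP

*Proof of Lemma 3.7.* The proof has four parts.

**Proxies.** Let $V_0$ be a square matrix with $V_0V_0^\top=K_0^{-1}$. Run a new copy of Lemma B.1 on the feature vectors of the block stream. For $1\le j<J$, whenever $h_j\mid i$ (including $i=0$), draw $w_j=\Theta(\theta_0^{-2}\ell h_j)$ samples. Divide them by $\sqrt{w_j}$ to obtain the columns of $V_j$. In total, $\tilde O(kd)$ samples are drawn.

The blocks are independent of this sampler, and $\dim U_j\le(\ell+1)h_j$. By Fact A.1, w.h.p. each $V_jV_j^\top$ is a $(\Lambda_j,\theta_0,U_j)$-proxy for $K_{i_j}$, with $\Lambda_j=O(1+d/w_j)=O(k^j)$. For $j=0$ this holds with $\Lambda_0=1$.

For $i_j\le u\le i$, define
$$X_{j,u}=I+V_j^\top(K_u-K_{i_j})V_j,\qquad W_{j,u}=V_jX_{j,u}^{-1}V_j^\top .$$
By Woodbury's identity, $W_{j,u}$ evolves by the update in Lemma 3.3(c). It is therefore a $(\Lambda_j,\theta_0,U_j)$-proxy for $K_u$. We never form these matrices.

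**Preconditioners.** We have $0=i_0\le i_1\le\dots\le i_J=i$. Let $B_l$ hold the feature vectors of blocks $(i_l,i_{l+1}]$, and let $S_l=I+B_lK_{i_l}^{-1}B_l^\top$. Whenever $i_{l+1}$ changes, explicitly compute
$$P_l=(I+B_lV_lV_l^\top B_l^\top)^{-1}.$$
The proxy property gives $P_l^{-1}\approx_{1/2}S_l$.

The matrix $B_l$ has $\tilde O(h_l)$ rows, and $V_l$ has $\tilde O(kh_l)$ columns. One computation thus costs $\tilde O(kdh_l^{\omega-1})$, and it occurs at most $kn/h_l$ times. The total maintenance time, including sampling, is $\tilde O(k^2d^\omega)$. All stored matrices have dimensions $\tilde O(d)$.

**Applying a proxy.** Fix $j$. Write $X_l=X_{j,i_l}$ for $j\le l\le J$, and $C_l=B_lV_j$. We apply $C_l$ as a product of its two factors. Then
$$X_j=I,\qquad X_{l+1}=X_l+C_l^\top C_l,\qquad I\preceq X_l\preceq\chi I,$$
where $\chi=O(\kappa\Lambda_j)$. For $\delta\le1/(2J)$, we construct symmetric operators $Y_l$ with
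$$X_l^{-1}\preceq Y_l\preceq(1+\delta)^{l-j}X_l^{-1}.\tag{4}$$

Start with $Y_j=I$. Given $Y_l$, let $S'=I+C_lY_lC_l^\top$. By (4) and the proxy property of $W_{j,i_l}$, we have $\frac12S_l\preceq S'\preceq3S_l$. Apply Fact A.4 with preconditioner $P_l/6$. After $O(\log(\chi/\delta))$ iterations, it gives a symmetric operator $Q$ with
$$(1-\delta/\chi)S'^{-1}\preceq Q\preceq S'^{-1}.$$
Set $Y_{l+1}=Y_l-Y_lC_l^\top QC_lY_l$. Woodbury's identity gives
$$0\preceq Y_{l+1}-(Y_l^{-1}+C_l^\top C_l)^{-1}\preceq(\delta/\chi)Y_l\preceq\delta(1+\delta)^{l-j}X_{l+1}^{-1}.$$
The subtracted matrix lies between $X_{l+1}^{-1}$ and $(1+\delta)^{l-j}X_{l+1}^{-1}$. This proves (4) for $l+1$.

Choose $\delta=\theta_0/(4J\kappa\Lambda_j)$. Then $\hat W=V_jY_JV_j^\top$ satisfies
$$0\preceq\hat W-W_{j,i}\preceq\frac{\theta_0}{2\kappa}K_i^{-1}.\tag{5}$$
One application of $Y_{l+1}$ uses $O(L)$ applications of $Y_l$, $C_l$, $C_l^\top$ and $P_l$. The depth is at most the constant $J$. Hence $\hat W$ can be applied in time $\tilde O(kh_jd)$, and in time $\tilde O(d^2)$ when $j=0$. Since $W_{0,i}=K_i^{-1}$, part (b) follows.

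**The step.** Let $[B,c]$ hold blocks $(s,i]$, and let $r=c-By$. Return
$$z=y+\hat WB^\top r,\qquad\hat q=r^\top(c-Bz).$$
With $W_{j,i}$ in place of $\hat W$, this would be exactly (1) for the proxy $W_{j,s}$.

We have $BK_i^{-1}B^\top\preceq I$. Also $K_i\preceq2\kappa K_s$, so $\|r\|_2^2\le2\kappa q$. By (5), using $\hat W$ changes $z$ by at most $\theta_0\sqrt q$ in the $K_i$-norm. It changes $\hat q$ by at most $\theta_0q$. Part (a) now follows from Lemmas 3.2(a) and 3.3. ∎

### B.5 The subroutine ANCHOR

*Proof of Lemma 3.8.* Let $R=\lceil\log_2N\rceil$. Store the stream. Maintain a $\theta$-sparsifier for each $\theta=\frac12,\frac14,\dots$, down to $\Theta(\sqrt\epsilon/R)$. This takes time and space $\tilde O(d^2/\epsilon)$. W.h.p. all sparsifiers are correct at all times.

Number the calls $1,2,\dots$, and let call $0$ return $x_0^*$ at time $0$. The *parent* of a call is obtained by clearing the lowest nonzero bit of its number. Consider a call at time $t$ whose parent returned $y$ at time $s$. Let $[B,c]$ hold the rows in $(s,t]$. Put $r=c-By$ and $q=q_{s,t}(y)$.

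**One trial.** Given $\theta$, let $\hat H\approx_\theta H_s$ be the feature Gram matrix of the $\theta$-sparsifier at time $s$. We apply it through its rows. Define
$$\hat g(\Delta)=\|\Delta\|_{\hat H}^2+\|B\Delta-r\|_2^2,$$
with minimizer $\hat\Delta$. Then $q/2\le\hat g(\hat\Delta)\le3q/2$. The normal equations give $H_t(y+\hat\Delta-\mu_{s,t}(y))=(H_s-\hat H)\hat\Delta$. Therefore
$$\|y+\hat\Delta-\mu_{s,t}(y)\|_{H_t}\le\theta\|\hat\Delta\|_{H_s}\le\theta\sqrt{3q}.$$

By Lemma 3.6, $\hat H+B^\top B$ is within constant factors of the current $K_i$. Also $\|\hat\Delta\|^2_{\hat H+B^\top B}\le\|r\|_2^2\le\kappa q$. Use Fact A.4 with a constant multiple of the matrix $Z$ from Lemma 3.7(b). In $O(L)$ iterations we obtain $\Delta$ with $\|\Delta-\hat\Delta\|_{H_t}\le\theta\sqrt q$. This costs $\tilde O(d^2/\theta^2+(t-s)d)$, and
$$q/2\le\hat g(\Delta)\le2q,\qquad\|y+\Delta-\mu_{s,t}(y)\|_{H_t}^2\le9\theta^2q\le18\theta^2\hat g(\Delta).$$

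**The call.** Try $\theta=\frac12,\frac14,\dots$ in turn. Return $y+\Delta$ as soon as $18\theta^2\hat g(\Delta)\le\epsilon\nu_t/R^2$. By parts (b) and (d) of Lemma 3.2,
$$\|y+\Delta-x_t^*\|_{H_t}\le\sqrt{\epsilon\nu_t}/R+\|y-x_s^*\|_{H_s}.$$
Parent chains have length at most $R$, and $\nu_t$ is nondecreasing. The claimed accuracy follows by induction.

**Time.** Lemma 3.2 also gives $q\le2(\mathrm{opt}_t-\mathrm{opt}_s)+2\epsilon\nu_s$. The trials therefore stop with
$$\theta^{-2}=O(R^2)\Big(1+\frac{\mathrm{opt}_t-\mathrm{opt}_s}{\epsilon\,\mathrm{opt}_t}\Big),$$
which is within the maintained range. The call costs
$$\tilde O\Big(d^2+\frac{d^2}\epsilon\ln\frac{\mathrm{opt}_t}{\mathrm{opt}_s}+(t-s)d\Big).$$
Calls with the same lowest nonzero bit have disjoint intervals $(s,t]$. Summing over these calls, and then over the $R$ bits, gives
$$\tilde O(Qd^2+d^2/\epsilon+Td)=\tilde O\big((Q+1/\epsilon)d^2\big).\qquad∎$$
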